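# Interleaved CP-Networks: A Dichotomy for Dominance with Piecewise-Linear Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Many of the attributes that people care about are numbers. More-or-less CP-nets admit such attributes when preferences are monotone and each attribute has one break point, but they inherit the hardness of dominance testing from binary CP-nets. We study acyclic CP-nets with real-valued variables, any finite number of break points, and table rows given by continuous, nowhere flat, piecewise-linear functions. For queries that avoid finitely many exceptional values per variable, we prove a dichotomy. If no row ranks one interval between break points entirely above another, dominance is decidable in polynomial time on *every* acyclic graph. Every family of rows that violates this condition and contains two different orders makes dominance NP-hard. For fixed finite sets of rows and query values, the positive result carries over to finite domains of size linear in the out-degree. We also give a linear-time test for acyclic nets in which each real variable prefers to be near an affine function of its parents. Finally, we show that dominance is undecidable in one fixed net with monotone real-valued roots and a single child that prefers to be near a piecewise-linear function of them.

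## 1 Introduction

Someone arranging a meeting may want it as early as possible, or may want it as close as possible to 11 am. Either way, other choices can depend on the result. The preferred room may differ between morning and afternoon, and the preferred equipment may depend on the room. A *conditional preference network* (CP-net) [3] records such statements on a directed graph.

The main computational obstacle in using CP-nets is the dominance query, which asks whether the statements force one outcome to be better than another. It is NP-hard even for binary acyclic nets. The classical polynomial algorithms need binary variables and a graph that is a tree or a polytree of bounded in-degree [3].

Yaman and desJardins [17] extended this theory to ordinal variables. In their *more-or-less CP-nets*, every preference is monotone, and the children of a variable see only which side of a single break point it is on. They found that these nets behave like binary ones. They left three extensions open: peaked preferences, several break points, and inference in hybrid nets that mix types of variables.

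One might expect peaks to make dominance harder. In this paper we show that they can make it easy. Under "earlier is better," a sequence of improvements crosses noon at most once, so the children must compete over when that crossing happens. Under "closer to 11 am is better," it can cross noon as often as the children need. We identify exactly which families of piecewise-linear preferences allow this, and we obtain results on all three extensions. All of them concern acyclic nets.

- **A dichotomy (Theorems 1 and 2).** Consider real variables, finite tables, and continuous, nowhere flat, piecewise-linear rows. Call a row *interleaved* if it ranks no interval between break points entirely above another. For queries that avoid finitely many exceptional values, interleaved rows give polynomial-time dominance on every graph. Every other family of rows is NP-hard, unless all its rows express the same order.
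- **Finite domains (Theorem 3).** For fixed finite sets of interleaved rows and of nonexceptional query values in a bounded interval, a grid of size linear in the out-degree already gives the same answers. They can be computed in linear time and have proofs of linear length.
- **Moving peaks (Theorem 4 and Corollary 1).** Two-sided peaks on the real line can depend on their parents through many break points, or continuously, as long as the dependence is single-crossing. In particular, if each variable prefers to be near an affine function of its parents, every query takes a linear number of arithmetic operations.
- **Hybrids (Theorem 5).** With monotone real roots and one child whose ideal point is a piecewise-linear function of them, dominance is undecidable.

We first review CP-nets and define interleaved nets. We then prove the dichotomy, treat moving peaks and hybrids, and end with related work and open questions.

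## 2 Background on CP-Nets

We use the model of Boutilier *et al.* [3], allowing infinite domains.

**Definition 1 (CP-net)** *A CP-net is a directed acyclic graph on variables $X_1,\dots,X_n$, listed in topological order. For each variable $X$ and each assignment $w$ to its parents $Pa(X)$, it specifies a* row*, which is a strict partial order $\succ_w$ on $Dom(X)$.*

An *outcome* assigns a value to every variable. An *improving flip* changes one variable from $x$ to $y$, where $y\succ_w x$ for the current values $w$ of its parents. A *query* is a pair of distinct outcomes $(o,o')$. We say that $o'$ *dominates* $o$ if a finite sequence of improving flips leads from $o$ to $o'$.

Flips never form a cycle, since the earliest variable changed in the cycle would keep improving under a fixed row. By the order-extension theorem, $o'$ therefore dominates $o$ exactly when every strict total order that respects the flips puts $o'$ above $o$. This is the usual semantics.

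Algorithm 1 is the *forward pruning* procedure of [3], which was proposed as a filter to be run before search. It examines one variable at a time and ignores the order in which the parents take their values.

---

**Algorithm 1** Forward pruning on $(o,o')$

For $X=X_1,\dots,X_n$:

1. Call the row $\succ_w$ *available* if $w\in\prod_{P\in Pa(X)}V_P$.
2. Call $x\to y$ a *step* if $y\succ_w x$ in some available row.
3. Call a sequence of zero or more steps from $o(X)$ to $o'(X)$ a *local path*.
4. Let $V_X$ be the set of values that lie on local paths. If $V_X=\emptyset$, reject.

Accept.

---

## 3 Interleaved CP-nets

Consider a meeting time between 8:00 and 17:00, with a break point at noon. If earlier is better, every morning time beats every afternoon time. If closer to 11:00 is better, then

$$13{:}50,\quad 8{:}20,\quad 13{:}30,\quad 8{:}40$$

is an improving sequence that crosses noon three times, and smaller improvements give more crossings. We now make this difference precise.

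**Definition 2 (Numeric CP-net)** *In a numeric CP-net, each domain is a real interval, divided by finitely many* break points *into intervals of positive length called* categories*. The table of $X$ lists one row for each tuple of categories of its parents. Each row is given by a continuous piecewise-linear function $u$ with finitely many pieces, none of slope zero, and $y\succ x$ means $u(y)>u(x)$. All data are rational.*

We identify a row with its function. Only the induced order matters, and values of equal utility are left unranked. A row may have any number of peaks and valleys.

**Definition 3 (Interleaved CP-net)** *A row $u$ is* separating *if there are distinct categories $A,B$ with $u(a)\le u(b)$ for all $a\in A$ and $b\in B$. Otherwise it is* interleaved*. A numeric CP-net is interleaved if all its rows are.*

Equivalently, $u$ is interleaved when the open intervals $U_A=(\inf_A u,\sup_A u)$ intersect pairwise.

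**Example 1** *With one break point, both monotone orders are separating, while every row $-|x-p|$ on $\mathbb R$ is interleaved. In the meeting example, $-|t-11|$ is interleaved, since the two intervals are $(-3,0)$ and $(-6,-1)$. A variable without children needs only one category, and then all its rows are interleaved.*

**Definition 4 (Regular Query)** *A query $(o,o')$ on a numeric CP-net is* regular *if, for every variable $X$ and every row $u$ of $X$:*

- *neither $o(X)$ nor $o'(X)$ is a break point;*
- *if $o(X)$ is a local maximum of $u$, it is a global maximum;*
- *if $o'(X)$ is a local minimum of $u$, it is a global minimum.*

This excludes finitely many values per variable. For single-peaked rows on an open interval, it excludes only the break points.

## 4 Reasoning with Interleaved CP-Nets

### 4.1 Completeness of Forward Pruning

We begin with a condition that applies to any CP-net.

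**Definition 5 (Test, Swing)** *A* test *for $X$ is a set $\{t\in Dom(X): y\succ_{t,w}x\}$, where $x,y$ are values of a child of $X$ and $w$ assigns that child's other parents. Given a query that forward pruning accepts, $X$* swings *if, for every finite list of tests $T_1,\dots,T_k$ that each meet $V_X$, some local path visits $T_1,\dots,T_k$ in this order. One point of the path may serve several consecutive tests.*

A variable with $|V_X|=1$ always swings.

**Lemma 1** *If $o'$ dominates $o$, forward pruning accepts. If forward pruning accepts and every variable swings, then $o'$ dominates $o$.*

Proof: Take a flipping sequence from $o$ to $o'$. By induction in topological order, the successive values of each variable $X$ form a local path, and so lie in $V_X$. This proves the first claim, which is due to [3].

For the second, we construct, for $i=n+1,n,\dots,1$, a list of changes that takes $X_i,\dots,X_n$ from their values in $o$ to their values in $o'$. Each change carries a *label* in $V_P$ for each parent $P$ that precedes $X_i$. The change must be improving when those parents have their label values and the other parents have their current values in the list. We start with the empty list.

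Suppose the list for $i+1$ is given. Each change of a child of $X_i$ defines a test for $X_i$, by fixing the child's other parents at their label or current values. The test contains the label for $X_i$, so it meets $V_{X_i}$. Choose a local path that visits these tests in order. Insert its steps so that $X_i$ is in the corresponding test whenever a child changes. Label each inserted step with the parent assignment of an available row that permits it, and discard the labels for $X_i$. This is the list for $i$.

The list for $i=1$ has no labels, so it is an improving flipping sequence. ∎

The next lemma finds a window of utility levels within which a variable can move among all the categories that its children may need.

**Lemma 2** *Suppose that the rows of $X$ are interleaved, the query is regular, and $|V_X|>1$. For every available row $u$, there are $a,b\in V_X$ and a nonempty open interval $J\subseteq(u(a),u(b))$ such that $J\subseteq u(A)$ for every category $A$ that meets $V_X$. Consequently, $X$ swings.*

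Proof: We first show that if a category $A$ meets $V_X$, then $A\cap V_X$ contains an interval of positive length. Steps are given by strict inequalities between continuous functions, so an intermediate point of a local path can be moved slightly within the domain. It is therefore enough to find such a point in $A$.

This needs an argument only when $A$ contains $o(X)$ or $o'(X)$. Since $|V_X|>1$, some local path has a first step $o(X)\to y$, say under the row $v$. Then $o(X)$ is not a global maximum of $v$, so by regularity it is not a local maximum. Hence there are points $z$ arbitrarily near $o(X)$ with $v(o(X))<v(z)<v(y)$. These can be inserted into the path, and those near enough lie in the category of $o(X)$. The last step gives the same conclusion for $o'(X)$.

Let $H=(\inf_{V_X}u,\sup_{V_X}u)$. Since $u$ is not constant on any interval, $H$ intersects $U_A$ for every $A$ that meets $V_X$. The intervals $U_A$ intersect pairwise because $u$ is interleaved. Finitely many pairwise intersecting intervals have a common point $\lambda$. Choose $a,b\in V_X$ with $u(a)<\lambda<u(b)$, and let $J$ be a small neighborhood of $\lambda$.

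Finally, let $T_1,\dots,T_k$ be tests that meet $V_X$. Each $T_j$ is a union of categories, so it contains a category that meets $V_X$. We can thus choose $z_j\in T_j$ with $u(z_1)<\dots<u(z_k)$ in $J$. Go from $o(X)$ to $a$, take the steps $a\to z_1\to\dots\to z_k\to b$, and continue to $o'(X)$. ∎

Local paths can be very long, because they may alternate among rows that differ only slightly. We can still decide quickly whether they exist.

**Lemma 3** *Forward pruning on a numeric CP-net can be carried out in time polynomial in the bit length of the net and the query.*

Proof: It suffices to determine which categories meet each $V_X$. Given this information for the parents, a scan of the table finds the available rows. The relation $x\to y$ then has a quantifier-free linear formula of polynomial size.

Fix an available row $u$. Let $R(x)$ be the set of values reachable from $x$ in one or more steps, and let $\lambda^*$ be the infimum of $u$ on $R(x)\cup\{x\}$. Every $a$ with $u(a)>\lambda^*$ lies in $R(x)$. Call a real number $\lambda$ a *floor* for $x$ if $\lambda\le u(x)$ and

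$$\forall a,b:\quad \big(a\to b\ \text{ and }\ (a=x\text{ or }u(a)>\lambda)\big)\ \Rightarrow\ u(b)\ge\lambda .$$

If $\lambda^*$ is finite, it is a floor. Conversely, every floor $\lambda$ is at most $\lambda^*$. To see this, take any sequence of steps from $x$ and move its intermediate points off the finite set $u^{-1}(\lambda)$. By induction, the intermediate points have utility above $\lambda$, and the last point has utility at least $\lambda$.

It follows that $y\in R(x)$ if and only if

$$x\to y,\quad\text{or}\quad a\to y\text{ for some }a\text{ such that }u(a)\text{ exceeds every floor for }x.$$

Indeed, such an $a$ has $u(a)>\lambda^*$ and so lies in $R(x)$. In the other direction, take the next-to-last point of a sequence of at least two steps, and move it off $u^{-1}(\lambda^*)$.

Thus the statement "some $z\in A$ lies on a local path" is a first-order sentence over the reals, of polynomial length, with linear atoms and a constant number of variables. Such sentences are decidable in polynomial time [14]. ∎

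**Theorem 1** *For interleaved CP-nets on arbitrary acyclic graphs, forward pruning decides every regular dominance query in polynomial time.*

Proof: Combine Lemmas 1, 2 and 3. ∎

### 4.2 The Dichotomy

Fix a domain $D$ with its categories, and a set $\mathcal U$ of rows on $D$ as in Definition 2. A *$\mathcal U$-net* is a numeric CP-net whose variables have this domain and take their rows from $\mathcal U$.

**Theorem 2** *If $\mathcal U$ contains a separating row and induces at least two different orders, then dominance for regular queries on $\mathcal U$-nets is NP-hard. This holds even when every variable is a root or a leaf with three parents. For every other $\mathcal U$, dominance for regular queries is decidable in polynomial time.*

Proof: If no row is separating, Theorem 1 applies. If all rows induce the same order, $o'$ dominates $o$ exactly when each variable is unchanged or improved.

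In the remaining case, choose $u\in\mathcal U$ and distinct categories $A,B$ with $\sup_A u\le\inf_B u$. Choose $a\in A$ and $b\in B$ with $u(a)<u(b)$.

We also need rows $v,v'\in\mathcal U$ and values $c,d$ with

$$v(c)<v(d),\qquad v'(c)>v'(d).$$

Two different orders give $v(c)<v(d)$ and $v'(c)\ge v'(d)$, after exchanging their names if necessary. If $v'(c)=v'(d)$, the nonempty open set $\{z:v(c)<v(z)<v(d)\}$ contains a point $z$ with $v'(z)\ne v'(c)$. Then either $(c,z)$ or $(z,d)$ is the required pair. By a small perturbation, we may take $a,b,c,d$ to be rational and to avoid the break points and the local extrema of these three rows.

We reduce from BETWEENNESS, which is NP-complete [13]. Its input is a finite set and a list of triples $(i,j,k)$ of distinct elements. It asks for a linear order that places $j$ between $i$ and $k$ in every triple.

For each element $i$, create a root $X_i$ with row $u$, which must go from $a$ to $b$. For each triple, create two leaves with parents $(X_i,X_j,X_k)$, which must go from $c$ to $d$.

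- The first leaf has row $v$ on the category patterns $(B,A,A)$ and $(A,A,B)$.
- The second has row $v$ on $(B,B,A)$ and $(A,B,B)$.
- All their other rows are $v'$.

Given a valid order, flip the roots from $a$ to $b$ in that order. Each leaf sees row $v$ at some moment and can then flip to $d$.

Conversely, take a flipping sequence and order the roots by when they first enter $B$. A root that has been in $B$ cannot return to $A$. Each leaf must see row $v$ at some moment, since flips under $v'$ alone cannot lead from $c$ to $d$. The first leaf shows that $j$ is not first in its triple, and the second shows that it is not last. ∎

Some regularity assumption is needed in Theorem 1, unless P = NP. With categories $A=(-\infty,0]$ and $B=(0,\infty)$, the row $-|x-1|$ is interleaved. However, a root that starts exactly at $0$ can never return to $A$ after moving, so the same reduction applies.

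### 4.3 Finite Domains

Theorem 1 does not depend on infinitely fine resolution. For a finite $G\subseteq D$, let $N|_G$ be the net $N$ with every domain restricted to $G$. If no row has a tie on $G$, this is an ordinary multi-valued CP-net with totally ordered rows.

**Theorem 3** *Fix a bounded domain $D$ with its categories, a finite set $\mathcal U$ of interleaved rows, and a finite set $Q\subseteq D$ containing no break point and no local extremum of a row. There is a constant $C$ with the following property.*

*Let $N$ be a $\mathcal U$-net with $n$ variables, $m$ edges and out-degree at most $\Delta$, where $\Delta\ge1$. Let $G\supseteq Q$ meet every open subinterval of $D$ of length $1/(C\Delta)$. Then $N|_G$ and $N$ have the same dominance relation on $Q^n$. This relation is decidable in time linear in the size of $N$, and every positive query has a flipping sequence in $N|_G$ of length at most $C(n+m)$.*

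Proof: Call the category of $o(X)$ the *home category* of $X$, and the row selected by $o$ its *home row*. The *type* of $X$ consists of its set of available rows, its home row, $o(X)$ and $o'(X)$. There are finitely many types, and the type determines $V_X$. Forward pruning therefore needs only one scan of each table and a lookup.

Dominance in $N|_G$ implies dominance in $N$, which implies that pruning accepts. Suppose that it accepts. Variables with $|V_X|=1$ will never move.

For every other type, apply Lemma 2 to the home row $u$. Shrink $J$ so that its closure lies in $(u(a),u(b))$ and so that, in each category meeting $V_X$, it is the image of an interval on which $u$ is linear. Fix sequences of steps from $o(X)$ to $a$ and from $b$ to $o'(X)$. Let $\ell$ exceed their combined length by at least two, for all types.

Cut $J$ into $2\ell\Delta+1$ equal parts. Choose $C$, depending only on the finitely many types, so large that two things hold:

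- The fixed sequences can be perturbed into $G$, keeping $o(X)$ and $o'(X)$ in place and keeping $J\subseteq(u(a),u(b))$.
- Each category meeting $V_X$ has a point of $G$ with utility in the interior of each part.

Make two passes. In topological order, take each variable to $a$ and then to a point of its home category in the lowest part of $J$. In reverse topological order, take each variable to $b$ and then to its target. Each variable makes at most $\ell$ of these *main steps*. Whenever a main step of $Y$ is due, all earlier variables are in their home categories, and those that move have home-row utility in their intervals $J$.

A main step of $Y$ needs its parents $P$ in certain categories, each of which meets $V_P$. Move the parents that need to leave home into those categories, in reverse topological order. Flip $Y$. Then return those parents home, in topological order. Let each of these auxiliary moves advance the parent to the next part of its interval $J$.

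Whenever a parent makes an auxiliary move, all variables before it are at home. Its home row applies, so the move is improving. Each variable makes at most $2\ell\Delta$ auxiliary moves, so it never runs out of parts. The total number of flips is at most $\ell n+2\ell m$, which is at most $C(n+m)$ if $C\ge2\ell$. ∎

For bounded out-degree, a constant number of values thus suffices, whatever the size and depth of the net.

## 5 More Complex Preferences

### 5.1 Peaks That Move with Their Parents

A single-peaked row with two or more break points is always separating. Take a middle category and its less preferred endpoint. Everything beyond that endpoint is ranked no higher than any value in the category. By Theorem 2, tractability for such rows needs a restriction on how the children use the break points.

A natural restriction is suggested by the more-or-less constraint of [17]. We still give each comparison made by a child one threshold in each parent, but we let the threshold depend on the comparison and on the other parents. In this section, tables need not be finite and rows need not be piecewise linear.

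**Definition 6 (Two-Sided Peak, Single-Crossing)** *A row on $\mathbb R$ is a* two-sided peak *if it is given by a continuous function that strictly increases up to some point, strictly decreases after it, and has the same limit, possibly $-\infty$, at both ends. A net with real variables is* single-crossing *if every test is empty, a half-line, or $\mathbb R$. A query is* clear *if each $o(X)$ is in the interior of every test that contains it.*

Every query is clear when utilities depend continuously on the parents. With finite tables, it is enough for $o$ to avoid the break points.

**Theorem 4** *In a single-crossing CP-net whose rows are all two-sided peaks, a clear query is a dominance if and only if forward pruning accepts it.*

Proof: By Lemma 1, it suffices to show that every variable $X$ swings. For a row $u$, let $\sigma(x)$ be the point on the other side of the peak with the same utility as $x$, and let $\sigma$ fix the peak. Then $\sigma$ is a decreasing homeomorphism of $\mathbb R$ and is its own inverse. The values better than $x$ are those strictly between $x$ and $\sigma(x)$.

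Let $R$ be the set reachable from $o(X)$ in one or more steps, and suppose that it is nonempty. Then $R$ is open and $R\cup\{o(X)\}$ is an interval. Let $I\supseteq R$ be the interior of this interval.

Take any row $u$ all of whose improvements are steps, such as an available row. Its map $\sigma$ sends $I$ into the closure of $I$. Since $\sigma(I)$ is open, $\sigma(I)\subseteq I$. Since $\sigma$ is its own inverse,

$$\sigma(I)=I. \tag{1}$$

Thus $\sigma$ exchanges the two ends of $I$. Every compact $K\subseteq I$ therefore lies in $(x,\sigma(x))$ for some $x\in I$. In particular, $R=I$.

Now suppose $|V_X|>1$, so that $o'(X)\in I$. Since the query is clear, a test that meets $V_X\subseteq I\cup\{o(X)\}$ also meets $I$. Let $T_1,\dots,T_k$ be any tests that meet $I$. Choose a compact interval $K\subseteq I$ containing $o'(X)$ and a point of each $T_j$, and choose $x\in I$ with $K\subseteq(x,\sigma(x))$.

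Every utility level slightly above $u(x)$ is attained both to the left and to the right of $K$. By single-crossing, each $T_j$ contains everything on at least one side of $K$. We can therefore go from $o(X)$ to $x$, visit $T_1,\dots,T_k$ at increasing levels below $u(o'(X))$, and finish at $o'(X)$. ∎

The main example is an *ideal-point net*, where $X$ has the rows $-|x-f_X(w)|$ on $\mathbb R$. The comparison of $x$ with $y$ depends only on the position of $f_X(w)$ relative to $(x+y)/2$. So the net is single-crossing whenever each $f_X$ is monotone in each argument with the others fixed.

---

**Algorithm 2** Dominance in ideal-point nets

For $X=X_1,\dots,X_n$:

1. If $f_X$ is not constant on $\prod_{P\in Pa(X)}I_P$, set $I_X=\mathbb R$.
2. Otherwise, let $p$ be its value there and let $r=|o(X)-p|$.
   - If $o'(X)=o(X)$, set $I_X=\{o(X)\}$.
   - If $|o'(X)-p|<r$, set $I_X=(p-r,p+r)$.
   - In any other case, reject.

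Accept.

---

**Corollary 1** *Algorithm 2 is correct for clear queries on ideal-point nets whose functions $f_X$ are monotone in each argument. It uses a linear number of arithmetic operations when each $f_X$ is affine or is a finite table of constants.*

Proof: We show by induction that the two algorithms reject at the same point, and that until then a test meets $V_X$ exactly when it meets $I_X$. Assume this for the parents of $X$. Replacing one parent at a time shows that $\prod V_P$ and $\prod I_P$ give the same steps.

Suppose $f_X$ takes two values on $\prod I_P$. Then $o(X)$ differs from one of them, so $R$ is nonempty. By (1), the interval $R$ is invariant under two distinct reflections, and hence under a nonzero translation. So $R=\mathbb R$.

If $f_X$ is the constant $p$, the steps are exactly the moves that reduce the distance to $p$. This gives the three cases listed, with $R=(p-r,p+r)$ in the second.

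Whenever $|V_X|>1$, we thus have $I_X=R$, and the proof of Theorem 4 shows that a test meets $V_X$ exactly when it meets $R$. This completes the induction.

An affine function is constant on $\prod I_P$ exactly when every parent with a nonzero coefficient has a one-point $I_P$. A table is checked by scanning the rows whose categories meet the sets $I_P$. ∎

For affine ideal points, with a nonzero coefficient on each edge, the answer has a simple form: *$o'$ dominates $o$ exactly when every variable that changes, and has no ancestor that changes, moves strictly closer to its ideal point.*

### 5.2 Hybrid Nets

Lemma 1 covers some queries on hybrid nets. A binary or monotone variable swings if $|V_X|=1$. It also swings if both directions are available, since every value then has a step to every other. Monotone variables that must travel in one direction are different, and we now show that they can make dominance undecidable.

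**Theorem 5** *There is a fixed CP-net with real variables $x_1,\dots,x_k,Y$ in which dominance between rational outcomes is undecidable. Each $x_i$ is a root that prefers larger values. Their common child $Y$ has the rows $-|y-f(x_1,\dots,x_k)|$. The function $f$ is continuous and piecewise linear with rational coefficients, and in each argument it is either nondecreasing everywhere or nonincreasing everywhere.*

This net is a single-crossing polytree, and all its queries are clear. If each root instead preferred to be near some constant, Algorithm 2 would need only two evaluations of $f$, at opposite corners of a box.

We first show that $Y$ measures the variation of $f$. We then construct $f$ so that large variation is possible only by following a halting computation.

A *staircase* is a finite sequence of points, each obtained from the previous one by raising one coordinate. Its *variation* is the sum of the absolute changes of $f$ along it.

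**Lemma 4** *Let $a\le a'$ coordinatewise and let $C\ge0$. Put $y=f(a)+1$, and choose $y'\ne y$ with $|y'-f(a')|=C+1$. Then $(a',y')$ dominates $(a,y)$ if and only if some staircase from $a$ to $a'$ has variation greater than $C$.*

Proof: Consider the distance from $Y$ to its ideal point, which must go from $1$ to $C+1$. A root flip increases it by at most the absolute change in $f$. A flip of $Y$ strictly decreases it, and at least one such flip is needed. So the variation must exceed $C$.

Conversely, follow a staircase of variation greater than $C$. Before each root flip, put $Y$ on the side of the ideal point opposite to the direction in which that point is about to move. This can be done by a flip that reduces the distance by an arbitrarily small amount. The root flip then increases the distance by the full absolute change in $f$. At the end the distance exceeds $C+1$, and $Y$ can flip to $y'$. ∎

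**The machine.** Fix a counter machine $M$ for which halting on a given input is undecidable [12]. Its initial state is not its halting state. Encode a configuration by a vector $z\in\mathbb R^d$, with an indicator coordinate for each state and a coordinate for each counter.

Define a map on $\mathbb R^d$ as follows.

- A state $j$ that increments a counter sends the amount $z_j$ to its successor and adds $z_j$ to the counter.
- A state $j$ that tests and decrements counter $c$ sends $\min(z_j,z_c)$ to its nonzero successor and subtracts this amount from the counter. It sends $z_j-\min(z_j,z_c)$ to its zero successor.
- Each new state coordinate is the sum of the amounts sent to it.

This map performs one instruction of $M$ on every nonhalting configuration. It is continuous, piecewise linear and positively homogeneous. Dividing it by a large integer gives a map $g$ that is $\frac12$-Lipschitz for the $\ell_1$ norm $\|\cdot\|$.

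Let $z^0$ be the initial configuration, scaled to norm $1$, and let $z^t=g^t(z^0)$. Then $\|z^t\|\le2^{-t}$. Let $h(z)$ be the absolute value of the halting coordinate, and put

$$W(z)=\sum_{t\ge0}h(g^t(z)).$$

The function $W$ is $2$-Lipschitz and satisfies $W(z)=h(z)+W(g(z))$. The machine halts exactly when $W(z^0)>0$.

**The function $F$.** Consider points $\xi=(s,e,p,q)$ with $s,e\in\mathbb R$ and $p,q\in\mathbb R^d$. The vectors $p$ and $q$ will hold consecutive configurations, $s$ selects which one may be rewritten, and $e$ collects a bonus for halting. Write $r^+=\max(r,0)$ and define

$$
\begin{aligned}
\Gamma&=\tfrac18\min\{\|p-g(q)\|+h(q),\ \|q-g(p)\|+h(p)\},\\
\alpha&=\|p\|+\tfrac12\|q\|,\qquad \beta=\|q\|+\tfrac12\|p\|,\qquad b=\tfrac1{64}\min\{h(p),h(q)\},\\
F_0&=\min\{\max(|s|,\Gamma),\ \alpha-s,\ \beta+s\},\\
F&=F_0-(b-|e|)^+ .
\end{aligned}
$$

The function $\Gamma$ is $\frac3{16}$-Lipschitz in each coordinate and is at most $\frac3{16}(\|p\|+\|q\|)$. Hence $\Gamma<\frac12\min(\alpha,\beta)$ unless $p=q=0$, and

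$$
F_0=\begin{cases}
\alpha-s & \text{if } s\ge\alpha/2,\\
\max(|s|,\Gamma)&\text{if } -\beta/2\le s\le\alpha/2,\\
\beta+s&\text{if } s\le-\beta/2.
\end{cases}\tag{2}
$$

Along a coordinate $p_i$, the slope of $F_0$ is either $\operatorname{sign}(p_i)$ or at most $\frac12$ in absolute value. The second alternative holds wherever $s<\alpha/2$. The subtracted term has slope $0$ or $\operatorname{sign}(p_i)/64$. So the slope of $F$ is at most $1$ in absolute value, and at most $\frac34$ where $s<\alpha/2$. The same holds along $q_i$, with the condition $s>-\beta/2$. The function $F$ is also $1$-Lipschitz in $s$ and in $e$.

A *move* changes one coordinate of $\xi$, and a *walk* is a finite sequence of moves. The *waste* of a move is its length minus the absolute change in $F$, which is nonnegative. For signs $\gamma,\delta\in\{+1,-1\}$, a move has *kind* $(i,\gamma,\delta)$ if it changes coordinate $i$ in direction $\gamma$ and changes $F$ in direction $\delta$. Put

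$$\xi^-=(0,-1,z^0,z^1),\qquad \xi^+=(0,1,z^0,z^1),\qquad B=8d+16 .$$

**Lemma 5** *If $M$ does not halt, every walk from $\xi^-$ to $\xi^+$ has total waste at least $2$.*

Proof: The properties of $W$ give $|W(p)-W(q)|\le16\Gamma$. Define

$$\Phi=\operatorname{median}\{\,W(q),\ W(p)-8(s+\Gamma)^+,\ W(p)+8(s+\Gamma)^+\}.$$

Then $\Phi$ lies between $W(p)$ and $W(q)$. It equals $W(q)$ for $s\ge\Gamma$ and $W(p)$ for $s\le-\Gamma$. It does not depend on $e$, and it is $8$-Lipschitz in each coordinate.

At almost every point of a move in a coordinate other than $e$, either $\Phi$ has slope zero or $F$ has slope at most $\frac34$ in absolute value:

- Along $s$, the first holds where $|s|>\Gamma$ and the second where $|s|<\Gamma$.
- Along $p_i$, the first holds where $s>\Gamma$. Where $s\le\Gamma$, we have $s<\alpha/2$ except possibly at one point, so the second holds.
- The coordinates $q_i$ are symmetric.

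Integrating, the move changes $\Phi$ by at most $32$ times its waste.

Let $\omega$ be the total waste of the moves in coordinates other than $e$. Since $M$ does not halt, $\Phi(\xi^-)=0$. Throughout the walk, therefore,

$$b\le\tfrac1{64}\min\{W(p),W(q)\}\le\tfrac1{64}\Phi\le\omega/2 .$$

The moves in $e$ cover $[-1,1]$, and $F$ has slope zero along them wherever $|e|>\omega/2$. They waste at least $2-\omega$, so the total is at least $2$. ∎

**Lemma 6** *If $M$ halts, there is a walk from $\xi^-$ to $\xi^+$ with total waste less than $2$ in which every move has a kind. It has exactly two moves in $e$, of length $1$ and kinds $(e,+,-)$ and $(e,+,+)$. For every kind $(i,\gamma,\delta)$ with $i\ne e$, its moves of that kind have total length exactly $B$.*

Proof: While $|e|=1$ and $\|p\|,\|q\|\le1$, we have $F=F_0$. A *round at scale $\rho\le1$* rewrites $p$ as follows, where the old $p$, the new $p$ and $q$ all have norm at most $\rho$.

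1. Raise $s$ from $0$ to $\alpha/2$, and then to $\rho$.
2. Set the coordinates of $p$ to zero, and then to their new values, one at a time.
3. Lower $s$ to the new $\alpha/2$, and then to $0$.

Moves of length zero are omitted. Since $\alpha/2<\rho$ throughout, (2) shows that the second stage wastes nothing. The first and third stages waste nothing if $\Gamma=0$ while they are performed. A round has length at most $4\rho$. Rounds that rewrite $q$ are symmetric, with $s$ going to $-\rho$.

Let $t^*\ge1$ be the halting time. For $t<t^*$, we have $\Gamma=0$ when $\{p,q\}=\{z^t,z^{t+1}\}$.

Begin with two preliminary rounds at scale $1$, which rewrite $p$ and $q$ with their own values. In each, while the rewritten vector is zero, take each of its coordinates through $0,1,0,-1,0$. These two rounds have total length at most $8+8d$. They contain a move without waste of every kind with $i\ne e$.

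Next, for $t=0,\dots,t^*-2$, use a round at scale $2^{-t}$ to replace $z^t$ by $z^{t+2}$. Then replace $z^{t^*-1}$ by $z^{t^*}$, using only the first two stages of a round at scale $2^{-(t^*-1)}$. The walk so far has no waste and has length at most $B$.

Now $p=q=z^{t^*}$, so $0<b<1$. Move $e$ from $-1$ to $0$ and then to $1$. These moves have the required kinds and waste $2-2b<2$. Retracing the earlier moves with $e=1$ brings us to $\xi^+$.

Retracing turns kind $(i,\gamma,\delta)$ into kind $(i,-\gamma,-\delta)$. For $i\ne e$, these two kinds therefore have the same total length, which is at most $B$. Raise both totals to $B$ by going back and forth along all or part of a preliminary move. This adds no waste. ∎

Proof of Theorem 5: Take one root $x_{i\gamma\delta}$ for each kind, and define

$$\xi_i(x)=\sum_{\gamma,\delta}\gamma\,x_{i\gamma\delta},\qquad f(x)=F(\xi(x))+\sum_{i,\gamma,\delta}\delta\,x_{i\gamma\delta}.$$

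This net does not depend on the input of $M$.

Raising $x_{i\gamma\delta}$ by $\tau$ makes a move of length $\tau$, which changes $F$ by some $\theta$ with $|\theta|\le\tau$. It changes $f$ by $\theta+\delta\tau$, so $f$ is monotone in this root, in direction $\delta$. The absolute change in $f$ is

$$\tau+\delta\theta\ \le\ 2\tau-(\text{waste of the move}),$$

with equality if the move has kind $(i,\gamma,\delta)$.

Given an input of $M$, let $a_{i++}=\xi^-_i$ and let the other entries of $a$ be zero. Obtain $a'$ by adding $B$ to every root with $i\ne e$, and adding $1$ to $x_{e+-}$ and to $x_{e++}$. Then $\xi(a)=\xi^-$ and $\xi(a')=\xi^+$. Let $L=\|a'-a\|$ and $C=2L-2$.

Every staircase from $a$ to $a'$ gives a walk of length $L$ from $\xi^-$ to $\xi^+$. If $M$ does not halt, its variation is at most $C$ by Lemma 5. If $M$ halts, perform each move from Lemma 6 with the root of its kind. This gives a staircase from $a$ to $a'$ of variation greater than $C$. Lemma 4 now yields a computable rational query that is a dominance exactly when $M$ halts. ∎

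## 6 Related Work

The closest work is that of Yaman and desJardins [17], from which we take the idea of categories that govern the children while the variable keeps its full resolution. They handle one peaked example by replacing time with distance from noon. That re-encoding relies on the children treating the two sides of the peak alike. Our positive results exploit the opposite situation, in which the children distinguish the two sides.

Boutilier *et al.* [3] introduced forward pruning and established the basic complexity results for acyclic nets. Bigot *et al.* [1] obtained linear time for binary trees. Lukasiewicz and Malizia [9] proved NP-hardness for binary acyclic nets of in-degree three, and Goldsmith *et al.* [5] proved PSPACE-completeness when cycles are allowed. Laing *et al.* [8] developed pruning rules that speed up search in multi-valued nets. We know of no earlier dichotomy by the shape of the rows.

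Mindolin and Chomicki [11] allow infinite domains in their hierarchical CP-networks, which change the semantics to give ancestors priority over descendants. Wilson [16] expresses such priorities through stronger preference statements. Corollary 1 shows that, for affine ideal points, this priority already follows from the standard semantics.

The leaves-first construction in Lemma 1 is familiar from planning with acyclic causal graphs and reversible variables [6, 15]. Here a variable may be unable to revisit any value, and Lemma 2 replaces reversibility. The outward drift produced by alternating ideal points resembles McKelvey's theorem on majority voting [10]. Simulating machines by piecewise-linear maps is a standard technique [2, 7], and Giménez and Jonsson [4] used a tight supply of value changes to enforce faithful behavior in planning. Theorem 5 combines these two ideas through the variation of a single function.

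## 7 Conclusions and Future Work

We classified families of continuous, nowhere flat, piecewise-linear rows by the complexity of regular dominance queries on acyclic nets. Apart from families with only one order, and unless P = NP, the problem is polynomial exactly when no row puts one category entirely above another. Ideal points on the real line remain easy when they depend affinely on their parents. Combining piecewise-linear ideal points with monotone roots makes dominance undecidable.

Several questions remain. The hard side of Theorem 2 is a lower bound, and we have not determined the exact complexity of each hard family. Theorem 3 restricts query values to a fixed set, and it would be useful to know how the required resolution grows with that set. Theorem 5 uses exact real values and an ideal point that is not given by a finite table. We do not know whether dominance is decidable for hybrid nets in which each parent condition is a constant threshold and each ideal point is affine.
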